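# Acceleration by Inertial Steps of Prescribed Length for Split Generalized Equilibrium and Variational Inequality Problems of Potential Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial iteration that keeps only the direction of the previous step and extrapolates along it by a length fixed in advance. The setting is a split generalized equilibrium problem coupled with a variational inequality in Hilbert spaces, with data derived from convex potentials. We prove that $N$ plain steps followed by $N$ inertial steps of a suitable constant length produce an iterate with optimality gap $O(\log N/N^2)$. More precisely, let $R$ bound the initial distance to the solution set, and let the lengths add up to $\ell R$, where $(1+\ell^2)^2e^{2\ell^2}\le N$. Then the worst-case gap of the best iterate has the exact order $R^2e^{-2\ell^2}/(N(1+\ell^2))$. No rule that extrapolates in the span of past steps, with the same total length, has a better order. Further, for lengths $\kappa_n/n$ with $\kappa_n$ nonincreasing, the gap is at most $n^{-2+o(1)}$ along a subsequence on every such problem if and only if $\sum\kappa_n^2/n=\infty$. These results concern the iteration without viscosity; adding a small constant anchor gives outputs that converge strongly as $N\to\infty$. Finally, two examples show that neither the choice of the best iterate nor the potential structure can be dropped.

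## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $B:H_1\to H_2$ is a bounded linear operator with $L=\|B\|^2$. Given a mapping $D$, the variational inequality problem of Hartman and Stampacchia [1] asks for $x^*\in C$ with

$$\langle Dx^*,y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1}$$

We write $\Omega$ for its solution set.

Split equilibrium problems (see [2]) combine the equilibrium problem of Blum and Oettli [3] with the split feasibility problem of Censor and Elfving [4]. In the generalized form, one is given $G_1,b_1:C\times C\to\mathbb R$ and $G_2,b_2:Q\times Q\to\mathbb R$. With $K_i(x,y)=G_i(x,y)+b_i(y,x)-b_i(x,x)$, one seeks $x^*\in C$ such that $Bx^*\in Q$ and

$$K_1(x^*,x)\ge0,\quad\forall x\in C,\qquad K_2(Bx^*,y)\ge0,\quad\forall y\in Q. \tag{2}$$

We write $\Gamma$ for the solution set of (2) and put $\Theta=\Gamma\cap\Omega$.

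In 2021, Farid, Ali, and Cholamjiak [5] approximated a point of $\Theta$ by the scheme

$$\begin{aligned}
t_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=T_{r_n}^{(G_1,b_1)}\big(t_n+\lambda_nB^*(T_{r_n}^{(G_2,b_2)}-I)Bt_n\big),\\
x_{n+1}&=\eta_ng(x_n)+(1-\eta_n)P_C(y_n-\delta_nDy_n),
\end{aligned} \tag{3}$$

where $g$ is a contraction and $T_r^{(G_i,b_i)}$ are the resolvents recalled in Section 2. After an initial phase, their formula (94) sets

$$\theta_n=\frac{\eta_n}{n\|x_n-x_{n-1}\|}. \tag{4}$$

This quotient is not truncated. Thus (4) discards the size of the last step and moves a prescribed distance in its direction. *Can inertia of prescribed length accelerate an algorithm, and which lengths are needed?*

Inertial extrapolation goes back to Polyak [6]. In convex minimization, the coefficients of Nesterov [7] and of Beck and Teboulle [8] improve the gap after $N$ steps from $O(1/N)$ to $O(1/N^2)$. Their proofs control $\theta_n$, whereas under (4) this coefficient depends on the trajectory and may be far above one.

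Conditions involving both $\theta_n$ and $\|x_n-x_{n-1}\|$ were used by Alvarez and Attouch [9] and Maingé [10], and online truncations enforce such conditions in [11]. Their purpose is to preserve convergence. Likewise, treating the inertial term as a summable error, as in [12], only preserves the rate $O(1/N)$. Sadeghi et al. [13] obtain accelerated residual rates under a norm safeguard, but their safeguard is computed from the iterates. Concerning lengths, Gupta et al. [14] showed that gradient curves of quadratics can be as long as the square root of the logarithm of the condition number, and Ryu [15] showed that Nesterov's flow can have infinite length. We know of no earlier accelerated rate for a rule of the form (4), and of no sharp relation between the gap and the total length of the inertial steps.

We answer the question for data derived from convex potentials, a class that contains the example of [5]. We keep $r_n,\lambda_n,\delta_n$ constant and move the step in $D$ inside the first resolvent; the latter changes nothing when $D=0$. We omit the viscosity term until Corollary 2. With $R$ bounding the initial distance to $\Theta$, the results are as follows.

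(a) After $N$ plain steps and $N$ inertial steps of length $\ell R/N$, the best iterate has gap at most
$$\frac{8R^2}{N}\,\frac{e^{-2\ell^2}}{1+\ell^2}+\frac{142\,\ell^2R^2}{N^2}.$$
For $\ell^2=\frac12\log N$, this is Nesterov's rate up to one logarithm (Theorem 1).

(b) The first term is optimal up to an absolute factor among all rules, adaptive or not, that extrapolate in the span of past steps with total length at most $\ell R$ (Theorem 2). In particular, the constant $2$ in the exponent is sharp.

(c) The scaling in (4) is the critical one. For lengths $\kappa_n/n$ with $\kappa_n$ nonincreasing, the gap is $o(\log^4n/n^2)$ along a subsequence on every problem if $\sum\kappa_n^2/n=\infty$. Otherwise, on some problem it stays above a constant multiple of $1/(n\log^2n)$ (Theorem 3).

Two earlier ideas guided the proofs. The formal continuous limit of the iteration is motion at constant speed, bent by the gradient. Such dynamics occur in Griewank's generalized descent [16], in the isokinetic thermostat [17], and in sampling [18]. Their exponential integrating factor suggested our logarithmic Lyapunov function. Our lower bounds use the classical device of revealing one coordinate at a time [19], here with a cost in length for each new coordinate.

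## 2. Preliminaries

This section fixes the class of problems and recalls the inequalities we need. For $r>0$ and $z\in H_1$, the resolvent is

$$T_r^{(G_1,b_1)}z=\Big\{x\in C:K_1(x,y)+\frac1r\langle y-x,x-z\rangle\ge0,\ \forall y\in C\Big\},$$

and $T_r^{(G_2,b_2)}$ is defined in the same way on $H_2$. For a proper lower semicontinuous convex function $\phi$, the point $\operatorname{prox}_\phi z$ is the minimizer of $\phi+\frac12\|\cdot-z\|^2$.

**Assumption 1.** The set $\Theta$ is nonempty, and the following conditions hold.

(i) There are lower semicontinuous convex functions $f_1:C\to\mathbb R$ and $f_2:Q\to\mathbb R$, extended by $+\infty$, such that on their domains
$$f_i'(x;y-x)\le K_i(x,y)\le f_i(y)-f_i(x).$$

(ii) $D=\nabla h$ for a convex function $h:H_1\to\mathbb R$, and $D$ is $\tau$-inverse strongly monotone on $H_1$.

(iii) The numbers $r,\lambda,\delta>0$ satisfy $\lambda L+\delta/\tau\le1$.

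We consider the mapping

$$Tx=T_r^{(G_1,b_1)}\big(x+\lambda B^*(T_r^{(G_2,b_2)}-I)Bx-\delta Dx\big). \tag{5}$$

**Definition 1.** A *composite problem* on a Hilbert space consists of a proper lower semicontinuous convex function $\phi$ and a convex function $\psi$ with $1$-Lipschitz gradient, such that $\phi+\psi$ has a minimizer. Its *mapping* is $T=\operatorname{prox}_\phi\circ(I-\nabla\psi)$, its *gap* is $F=\phi+\psi-\min(\phi+\psi)$, and its *solution set* is $\Theta=\{F=0\}$.

**Lemma 1.** *Under Assumption 1, the mapping (5) and the set $\Gamma\cap\Omega$ are the mapping and the solution set of the composite problem*
$$\phi=rf_1,\qquad\psi=\lambda M\circ B+\delta h,\qquad M(y)=\min_v\Big\{rf_2(v)+\frac12\|v-y\|^2\Big\}.$$

*Proof.* If $K_i$ is replaced by either of its two bounds in Assumption 1(i), the resolvent inequality characterizes $\operatorname{prox}_{rf_i}z$. Hence $T_r^{(G_i,b_i)}=\operatorname{prox}_{rf_i}$. In the same way, the equilibria of $K_i$ are the minimizers of $f_i$.

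The function $M$ is convex, has the $1$-Lipschitz gradient $I-\operatorname{prox}_{rf_2}$, and has the same minimizers as $f_2$ (see [20]). So $\nabla\psi$ is $1$-Lipschitz and (5) equals $\operatorname{prox}_\phi\circ(I-\nabla\psi)$.

Finally, $x\in\Gamma\cap\Omega$ means that $x$ minimizes both $f_1$ and $h$ over $C$ and that $Bx$ minimizes $M$. Since such points exist, they are exactly the minimizers of $\phi+\psi$. □

**Remark 1.** Our upper bounds hold for all composite problems. Our lower bounds use $\psi=0$ and a continuous $\phi$. Such problems satisfy Assumption 1 with $C=H_1$, $Q=H_2$, $r=1$, $b_1(y,x)=\phi(y)$, and $G_1,G_2,b_2,B,D$ all zero.

**Lemma 2** (see [8, 20]). *For a composite problem and all points $t,t',z$,*

$$F(Tt)+\tfrac12\|Tt-z\|^2\le F(z)+\tfrac12\|t-z\|^2, \tag{6}$$

$$\|Tt-Tt'\|^2+\tfrac12\|(t-Tt)-(t'-Tt')\|^2\le\|t-t'\|^2, \tag{7}$$

$$F(z)\ge F(Tt)-\|t-Tt\|\,\|z-Tt\|. \tag{8}$$

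Here (6) is [8, Lemma 2.3], whose proof does not depend on the dimension. Inequality (7) holds because $\operatorname{prox}_\phi$ and $S=I-\nabla\psi$ are firmly nonexpansive. Inequality (8) holds because $St-S(Tt)$ is a subgradient of $F$ at $Tt$ of norm at most $\|t-Tt\|$.

**Definition 2.** A sequence $\{x_n\}$ is an *extrapolated sequence* for $T$ if
$$x_{n+1}=T(x_n+w_n),\qquad w_0=0,\qquad w_n\in\operatorname{span}\{x_1-x_0,\dots,x_n-x_{n-1}\}.$$

This covers one-step and multistep inertia with coefficients of any sign, chosen in any way.

## 3. Main Results

We now state the algorithm, prove two lemmas about it, and then establish the three theorems.

> **Algorithm 1** (inertia of prescribed length).
>
> **Initialization:** choose $x_0$ and lengths $\varepsilon_n\ge0$, with $\varepsilon_0=0$.
>
> **Step 1.** Put $u_n=(x_n-x_{n-1})/\|x_n-x_{n-1}\|$, with $u_n=0$ if $n=0$ or $x_n=x_{n-1}$.
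>
> **Step 2.** Put $t_n=x_n+\varepsilon_nu_n$.
>
> **Step 3.** Put $x_{n+1}=Tt_n$, increase $n$ by one, and repeat.

Rule (4) corresponds to $\varepsilon_n=\eta_n/n$. We write $F_n=F(x_n)$, $s_n=\|x_{n+1}-x_n\|$, and

$$d_n(z)=\tfrac12\|x_n-z\|^2-\tfrac12\|x_{n+1}-z\|^2,\qquad p_n(z)=\Big\langle z-\frac{x_{n-1}+x_n}{2},u_n\Big\rangle.$$

Thus $d_n(z)=s_np_{n+1}(z)$, and $d_n(z)$ and $p_{n+1}(z)$ have the same sign. We also put

$$\omega_n=(s_{n-1}+\varepsilon_{n-1})s_n+\tfrac12\varepsilon_n(\varepsilon_n+s_{n-1}).$$

**Lemma 3.** *For $n\ge1$ and every $z$ with $F(z)<\infty$,*

$$F_n-F_{n+1}\ge\tfrac12(s_n^2-\varepsilon_n^2), \tag{9}$$

$$d_n(z)\ge\varepsilon_np_n(z)+F_n-F(z)-\omega_n. \tag{10}$$

*If $s_n>0$ and $\varepsilon_n>0$, then also*

$$F_n-F_{n+1}\ge\varepsilon_n^2\log(s_n/\varepsilon_n). \tag{11}$$

*Proof.* Inequality (9) follows from (6) with $t=t_n$ and $z=x_n$. It implies (11), since $\frac12(a^2-1)\ge\log a$ for $a>0$.

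Next, $\langle x_n-z,u_n\rangle=\frac12s_{n-1}-p_n(z)$. Expanding $\|t_n-z\|^2$ in (6), we get
$$d_n(z)\ge\varepsilon_np_n(z)+F_{n+1}-F(z)-\tfrac12\varepsilon_n(\varepsilon_n+s_{n-1}).$$
By (8) with $t=t_{n-1}$, we have $F_{n+1}\ge F_n-(s_{n-1}+\varepsilon_{n-1})s_n$. This proves (10). □

Although the implied coefficients $\theta_n$ have no upper bound, the steps cannot grow much.

**Lemma 4.** *Let $\varepsilon>0$. If $\varepsilon\ge\varepsilon_m\ge\varepsilon_{m+1}\ge\cdots$ and $s_m\le6\varepsilon$, then $s_n\le11\varepsilon$ for all $n\ge m$.*

*Proof.* For $n\ge m$, put $W_n=\varepsilon_{n+1}u_{n+1}-\varepsilon_nu_n$. Then $t_{n+1}-t_n=s_nu_{n+1}+W_n$, so (7) gives $s_{n+1}\le s_n+2\varepsilon$.

Suppose that $s_l>6\varepsilon$ for some $l>m$. Choose $k\in(m,l]$ such that $s_{k-1}\le6\varepsilon$ and $s_n>6\varepsilon$ for $k\le n\le l$. Then $s_k\le8\varepsilon$ and $s_{k-1}>4\varepsilon$, so $u_k,\dots,u_{l+1}$ are unit vectors. Put
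$$a_n=\|u_{n+1}-u_n\|\le2,\qquad E_n=s_n^2+\varepsilon\big(s_n+\tfrac32\varepsilon\big)a_n^2.$$

Fix $k\le n<l$ and let $\Delta=\varepsilon_n-\varepsilon_{n+1}\in[0,\varepsilon]$. We have
$$\|W_n\|^2=\Delta^2+\varepsilon_n\varepsilon_{n+1}a_n^2,\qquad2\langle u_{n+1},W_n\rangle=\varepsilon_na_n^2-2\Delta.$$
Since $\frac32\Delta^2\le2s_n\Delta$, it follows that

$$\|t_{n+1}-t_n\|^2+\tfrac12\|W_n\|^2\le E_n. \tag{12}$$

Moreover, $(t_{n+1}-Tt_{n+1})-(t_n-Tt_n)=W_n-X_n$, where $X_n=s_{n+1}u_{n+2}-s_nu_{n+1}$. We have
$$\|X_n\|^2\ge s_ns_{n+1}a_{n+1}^2,\qquad\|W_n-X_n\|^2\ge\tfrac12\|X_n\|^2-\|W_n\|^2.$$
Hence (7) and (12) yield
$$s_{n+1}^2+\tfrac14s_ns_{n+1}a_{n+1}^2\le E_n.$$
Since $s_n,s_{n+1}>6\varepsilon$, the left side is at least $E_{n+1}$. Therefore
$$s_l^2\le E_l\le E_k\le(64+38)\varepsilon^2<121\varepsilon^2.\qquad\square$$

**Theorem 1.** *Consider a composite problem, in particular (1)–(2) under Assumption 1. Let $N\ge1$, $\ell\ge0$, and $R>0$, with $\operatorname{dist}(x_0,\Theta)\le R$. Run Algorithm 1 with*

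$$\varepsilon_n=0\quad(n<N),\qquad\varepsilon_n=\frac{\ell R}{N}\quad(n\ge N). \tag{13}$$

*Then*

$$\min_{N\le n\le2N}F(x_n)\le\frac{8R^2}{N}\,\frac{e^{-2\ell^2}}{1+\ell^2}+\frac{142\,\ell^2R^2}{N^2}. \tag{14}$$

*For $\ell^2=\frac12\log N$, the right side is at most $(8+71\log N)R^2/N^2$.*

*Proof.* Let $q=P_\Theta x_0$, $d_n=d_n(q)$, $p_n=p_n(q)$, and $\rho=\frac12\|x_N-q\|^2$. The proof has four steps.

*Step 1. We estimate the plain phase.* For $n<N$, (6) gives $d_n\ge F_{n+1}$. By (9), $F_1\ge\dots\ge F_N$. Hence

$$NF_N\le\sum_{n=1}^NF_n\le\tfrac12R^2-\rho. \tag{15}$$

Since $e^2<8$, this proves (14) when $\ell\le1$. Assume from now on that $\ell>1$.

By (7), $s_0\ge\dots\ge s_{N-1}$. So (9) gives $F_n\ge\frac12(N-n)s_{N-1}^2$ for $1\le n\le N$, and (15) gives $N(N-1)s_{N-1}^2\le2R^2$. Thus $s_{N-1}\le2R/N$ for $N\ge2$. For $N=1$, the same bound follows from $\|x_1-q\|\le R$.

Let $\varepsilon=\ell R/N$. We replace $x_n$ by $x_n/\varepsilon$, $R$ by $R/\varepsilon$, and $\phi,\psi$ by $\varepsilon^{-2}\phi(\varepsilon\,\cdot),\varepsilon^{-2}\psi(\varepsilon\,\cdot)$. We may therefore assume that $\varepsilon=1$, that is, $N=\ell R$.

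Now $s_{N-1}\le2$ and $s_N\le\|t_N-t_{N-1}\|\le3$. By Lemma 4, $s_n\le11$ for $n\ge N$. Hence $\omega_n\le138$ for $n\ge N$.

*Step 2. We construct a decreasing quantity.* Put
$$\mu=\min_{N\le n\le2N}F_n-141,\qquad\Phi_n=F_n-138.$$
If $\mu\le0$, then (14) holds. So let $\mu>0$; then $\Phi_n\ge\mu+3$ for $N\le n\le2N$.

Since $d_{N-1}\ge F_N$ and $s_{N-1}\le2$, we have $p_N\ge1$. By (10) and induction,

$$d_n\ge p_n+\Phi_n,\qquad s_n>0,\qquad p_{n+1}>0\qquad(N\le n<2N). \tag{16}$$

Let $\gamma=2N/R^2$, and define
$$y_n=F_n-140-\log(\gamma p_n),\qquad y_n^*=F_n-140-\log(\gamma d_n).$$
From (16) we get $\log(d_n/p_n)\ge1-p_n/d_n\ge\Phi_n/d_n$. From (11) and $d_n=s_np_{n+1}$ we get $y_n^*\ge y_{n+1}$. Thus

$$y_n-\frac{\Phi_n}{d_n}\ge y_n^*\ge y_{n+1}\qquad(N\le n<2N). \tag{17}$$

In particular, $Y_n=\max\{y_n,\mu\}$ is positive and nonincreasing for $N\le n\le2N$.

*Step 3. We show that*

$$\gamma d_n+\frac1\gamma\log\frac{Y_n}{Y_{n+1}}\ge2\qquad(N\le n<2N). \tag{18}$$

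Put $\chi=\gamma d_n$. The claim is clear if $\chi\ge2$. If $\chi<2$, then $y_n^*=\Phi_n-2-\log\chi>\mu$. So $Y_n=y_n$ and $Y_{n+1}\le y_n^*$. We use (17), the bound $\Phi_n/d_n\le1$, and the inequality $\log(1+a/b)\ge a/(a+b)$ to obtain
$$\frac1\gamma\log\frac{Y_n}{Y_{n+1}}\ge\frac1\gamma\,\frac{\Phi_n/d_n}{y_n^*+1}=\frac1\chi\,\frac{\Phi_n}{\Phi_n-1-\log\chi}.$$
If $\chi\ge1/e$, the right side is at least $1/\chi$, and $\chi+1/\chi\ge2$. If $\chi=e^{-\nu}$ with $\nu>1$, then $\Phi_n-1+\nu\le\nu\Phi_n$, so the right side is at least $e^\nu/\nu>2$. This proves (18).

*Step 4. We sum the estimates.* Since $\sum_{n=N}^{2N-1}d_n\le\rho$ and $Y_{2N}\ge\mu$, (18) gives
$$\mu\le Y_N\exp(\gamma^2\rho-2\gamma N).$$
Put $A=1/(\gamma^2N)=R^2/(4N\ell^2)$. We have $\gamma N=\frac12\gamma^2R^2=2\ell^2$. Hence (15) yields
$$\mu\le Y_Ne^{-F_N/A}e^{-2\ell^2}.$$
In particular, $Y_N>\mu$, so $Y_N=y_N$. Since $p_N\ge1$ and $1/\gamma=2\ell^2A$,
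$$Y_N\le F_N+\log(2\ell^2A)\le F_N+A+2\ell^2.$$
Finally, $(F_N+A)e^{-F_N/A}\le A$ and $2\ell^2e^{-2\ell^2}\le1$. Therefore
$$\min_{N\le n\le2N}F_n\le\frac{R^2}{4N\ell^2}e^{-2\ell^2}+142.$$
As $\ell>1$ and $\ell R/N=1$, this implies (14). □

The next theorem shows that no other use of the same total length improves the first term of (14).

**Theorem 2.** *Let $N\ge1$, $\ell\ge0$, and $R>0$. There is a composite problem on a Euclidean space, with $\psi=0$, $\phi$ piecewise affine, and $\operatorname{dist}(0,\Theta)\le R$, that has the following property. Every extrapolated sequence with $x_0=0$ and $\sum_{n<N}\|w_n\|\le\ell R$ satisfies*

$$\min_{n\le N}F(x_n)\ge\frac{R^2}{60N}\,\frac{e^{-2\ell^2}}{1+\ell^2}. \tag{19}$$

*Proof. Step 1. We construct the problem.* Put $\zeta=2\ell^2+2$. For an integer $J>\zeta+1$, let
$$\varrho=1-\frac{\zeta}{J-1},\qquad a=R\Big(1+\frac{\zeta}{1+\varrho}\Big)^{-1/2},\qquad\xi=\frac a{1+\varrho},\qquad\sigma=\frac\xi N.$$
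As $J\to\infty$, we have $\xi^2\to R^2/(2\zeta+4)$ and $\varrho^J\to e^{-\zeta}$. Also $\zeta^2/(2\zeta+4)>\ell^2$, $2\zeta+4\le8(1+\ell^2)$, and $8e^2<60$. So we can fix $J$ such that

$$\zeta\xi>\ell R,\qquad\xi^2\varrho^J\ge\frac{R^2}{60}\,\frac{e^{-2\ell^2}}{1+\ell^2}. \tag{20}$$

Let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^J$, and let $V_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$. Define unit vectors $v_j\in V_j$ by
$$v_1=\mathbf e_1,\qquad v_{j+1}=\varrho v_j+\sqrt{1-\varrho^2}\,\mathbf e_{j+1}.$$
Put
$$\phi_j(x)=\sigma\max_{i\le j}\varrho^{\,i-1}\big(a-\langle v_i,x\rangle\big)^+,\qquad\phi=\phi_J.$$
The point
$$x^*=a\mathbf e_1+a\sqrt{\frac{1-\varrho}{1+\varrho}}\,\sum_{j=2}^J\mathbf e_j$$
has norm $R$ and satisfies $\langle v_j,x^*\rangle=a$ for all $j$. Hence $F=\phi$ and $x^*\in\Theta$. Each $\phi_j$ is $\sigma$-Lipschitz, so $T_j=\operatorname{prox}_{\phi_j}$ moves points by at most $\sigma$. Also $T_jV_j\subseteq V_j$.

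*Step 2. We show that*

$$t\in V_j\ \text{ and }\ \langle v_j,T_jt\rangle\le\xi\quad\Longrightarrow\quad Tt=T_jt\in V_j. \tag{21}$$

Let $x=T_jt$ and $\beta=\langle v_j,x\rangle\le\xi$. For $1\le i\le J-j$, we have $\langle v_{j+i},x\rangle=\varrho^i\beta$ and
$$(a-\beta)-\varrho^i(a-\varrho^i\beta)=(1-\varrho^i)\big(a-(1+\varrho^i)\beta\big)\ge0.$$
Hence $\phi(x)=\phi_j(x)$. Since $\phi\ge\phi_j$, the point $x$ also minimizes $\phi+\frac12\|\cdot-t\|^2$. This proves (21).

*Step 3. We show that each new coordinate costs length.* Let $t(\nu)$, $0\le\nu\le N-1$, be the piecewise affine path with $t(n)=x_n+w_n$. Put $y(\nu)=Tt(\nu)$, so that $y(n)=x_{n+1}$. The mapping $T$ is nonexpansive and moves points by at most $\sigma$. Thus, by (20),

$$\|y(0)\|+\operatorname{length}(y)\le N\sigma+\ell R<(1+\zeta)\xi. \tag{22}$$

Let $\nu_j$ be the first $\nu$ with $\langle v_j,T_jt(\nu)\rangle=\xi$, and put $\nu_j=\infty$ if there is none. At $\nu=0$, this inner product is at most $\sigma\le\xi$. So it is less than $\xi$ before $\nu_j$.

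Suppose that $n\le\min\{\nu_j,N-1\}$ and $x_0,\dots,x_n\in V_j$. Then $t(n)\in V_j$, and (21) gives $x_{n+1}\in V_j$. Hence the next vertex of the path $t$, if there is one, also lies in $V_j$. By induction and (21),
$$y(\nu)=T_jt(\nu)\in V_j\qquad(\nu\le\nu_j).$$
For these $\nu$ and $j<J$, we have $\langle v_{j+1},y(\nu)\rangle=\varrho\langle v_j,y(\nu)\rangle\le\varrho\xi$. Consequently, if $\nu_{j+1}<\infty$, then $\nu_j<\nu_{j+1}$ and
$$\|y(\nu_{j+1})-y(\nu_j)\|\ge(1-\varrho)\xi.$$

If $\nu_J$ were finite, the left side of (22) would be at least
$$\|y(\nu_1)\|+(J-1)(1-\varrho)\xi\ge(1+\zeta)\xi,$$
a contradiction. Hence $\langle v_J,x_n\rangle<\xi$ for $0\le n\le N$, and
$$F(x_n)\ge\sigma\varrho^{J-1}(a-\xi)=\xi^2\varrho^J/N.$$
Now (20) gives (19). □

We turn to a single infinite run with lengths of the form used in (4).

**Theorem 3.** *Let $\{\kappa_n\}_{n\ge1}$ be positive and nonincreasing.*

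*(i) Suppose that $\sum\kappa_n^2/n=\infty$ and that $\varepsilon_n=\kappa_n/n$ for all large $n$. Then, for every composite problem and every $x_0$, Algorithm 1 satisfies*
$$\liminf_{n\to\infty}\frac{n^2}{\log^4n}F(x_n)=0.$$

*(ii) Suppose that $\sum\kappa_n^2/n<\infty$. Then there is a composite problem on a separable Hilbert space, with $\psi=0$ and $\phi$ Lipschitz, on which every extrapolated sequence with $x_0=0$ and $\|w_n\|\le\kappa_n/n$ for $n\ge1$ satisfies*
$$F(x_n)\ge\frac1{8n\lceil\log_2n\rceil^2},\quad\forall n\ge2.$$

*Proof.* For (i), fix $q\in\Theta$ and write $d_n=d_n(q)$ and $p_n=p_n(q)$. Suppose, to the contrary, that for some $c>0$,

$$F_n\ge c\,n^{-2}\log^4n\quad\text{for all large }n. \tag{23}$$

*Step 1. We show that $s_n=O(\log n/n)$.* Since $\|x_{n+1}-q\|\le\|x_n-q\|+\varepsilon_n$, we have $\|x_n-q\|=O(\log n)$. By (6),
$$F_{n+1}\le d_n+\varepsilon_n\|x_n-q\|+\tfrac12\varepsilon_n^2.$$
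Hence $\sum_{k=1}^nF_k=O(\log^2n)$. In particular, $\liminf F_n=0$.

For large $n$, choose $j\in[n/4,n/2]$ with $F_j=O(\log^2n/n)$. Summing (9) gives $\sum_{k=j}^ns_k^2=O(\log^2n/n)$. So some $m\in[n/2,n]$ has $s_m=O(\log n/n)$. Lemma 4 with $\varepsilon=\max\{\varepsilon_m,s_m\}$ proves the claim. Together with (23), it gives

$$\omega_n/F_n=O(1/\log^2n). \tag{24}$$

Fix $n_0\ge1$ such that $F_n-\omega_n\ge\frac12F_n>0$ for $n\ge n_0$.

*Step 2. We show that $d_n\ge0$ for some $n\ge n_0$.* Suppose that $d_n<0$ for all $n\ge n_0$. The positive sequence $F_n-\omega_n$ has lower limit zero. So there are arbitrarily large $m>n_0$ with
$$F_m-\omega_m\le F_n-\omega_n\qquad(n_0\le n\le m).$$
For such an $m$, put $\alpha=\omega_m/F_m$ and $z=(1-\alpha)x_m+\alpha q$. By convexity, $F(z)\le F_m-\omega_m$. Hence (10) gives $d_n(z)\ge\varepsilon_np_n(z)$ for $n_0\le n\le m$. Thus, for $n_0<n\le m$, the inequality $d_{n-1}(z)\ge0$ implies $d_n(z)\ge0$.

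On the other hand, $d_m(\cdot)$ is affine, so
$$d_m(z)=\alpha d_m(q)-\tfrac12(1-\alpha)s_m^2<0.$$
Therefore $d_n(z)<0$ for all $n_0\le n\le m$. Both $x_{n_0}$ and $x_{n_0+1}$ then lie within $\|x_m-z\|$ of $z$. By (24),
$$s_{n_0}\le2\alpha\|x_m-q\|=O(1/\log m).$$
Letting $m\to\infty$ gives $s_{n_0}=0$, which contradicts $d_{n_0}<0$.

*Step 3. We show that $\sum\kappa_n^2/n<\infty$.* By Step 2, (10), and induction, for all large $n$,

$$p_n>0,\qquad d_n\ge\varepsilon_np_n+\tfrac12F_n. \tag{25}$$

So $\|x_n-q\|$ eventually decreases, the series $\sum d_n$ converges, and $p_n\le c_1$ for some constant $c_1$. Also, $p_{n+1}\ge F_n/(2s_n)\ge1/n$ for large $n$, by (23) and Step 1.

Put $Y_n=F_n+\varepsilon_n^2\log(c_1/p_n)$. The second term is nonnegative and is $O(\log n/n^2)$. Hence $n^{-2}\le Y_n\le2F_n$ for large $n$. Using $\varepsilon_{n+1}\le\varepsilon_n$, (11), and (25), we get, for all $n$ from some $n_1$ on,
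$$Y_n-Y_{n+1}\ge\varepsilon_n^2\log\frac{d_n}{\varepsilon_np_n}\ge\frac{\varepsilon_n^2F_n}{2d_n}\ge\frac{\varepsilon_n^2}{4d_n}Y_n.$$
Thus $\varepsilon_n^2/d_n\le4\log(Y_n/Y_{n+1})$. Since $Y_n\ge n^{-2}$, there is $c_2>0$ such that
$$\sum_{k=n_1}^n\Big(\frac{\varepsilon_k^2}{d_k}-\frac8k\Big)\le c_2\qquad(n\ge n_1).$$

Put $S_n=\sum_{k=n_1}^n\kappa_k^2/k=\sum_{k=n_1}^n\kappa_k\varepsilon_k$. Summation by parts with the nonincreasing weights $\kappa_k^2$ gives
$$\sum_{k=n_1}^n\frac{\kappa_k^2\varepsilon_k^2}{d_k}\le c_2\kappa_1^2+8S_n.$$
By the Cauchy–Schwarz inequality,
$$S_n^2\le\Big(\sum_{k\ge n_1}d_k\Big)\big(c_2\kappa_1^2+8S_n\big).$$
So $\{S_n\}$ is bounded. This contradiction proves (i).

*Step 4. We prove (ii).* Let $\mathbf e_0,\mathbf e_1,\dots$ be an orthonormal basis, and let $V_j=\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_j\}$. Put
$$a_j=4\kappa_{2^{j-1}}+\frac1j\quad(j\ge1),\qquad a_0=a_1,\qquad\sigma_j=2^{-j-1}a_j,$$
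$$\phi(x)=\sup_{i\ge0}\sigma_i\big(a_i-\langle\mathbf e_i,x\rangle\big)^+.$$
By Cauchy condensation, $\sum a_j^2<\infty$. So $\phi$ vanishes at $\sum a_j\mathbf e_j$, and $F=\phi$.

Let $\phi_j$ be the maximum of the terms with $i\le j$, and let $T_j=\operatorname{prox}_{\phi_j}$. The mapping $T_j$ preserves $V_j$ and raises the $j$th coordinate by at most $\sigma_j$. For $i>j$, we have $\sigma_ia_i\le\frac12\sigma_ja_j$. Hence $\phi=\phi_j$ at points of $V_j$ whose $j$th coordinate is at most $a_j/2$. As in (21), $Tt=T_jt$ whenever $t\in V_j$ and $\langle\mathbf e_j,T_jt\rangle\le a_j/2$.

We claim that $x_n\in V_j$ and $\langle\mathbf e_j,x_n\rangle\le a_j/2$ for $n\le2^j$. This holds for $j=0$, since $w_0=0$ and $\sigma_0=a_0/2$. If it holds for $j-1$, the $j$th coordinate is zero up to time $2^{j-1}$. For $2^{j-1}\le n<2^j$, adding $w_n$ and applying $T_j$ raises that coordinate by at most
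$$\frac{\kappa_n}{n}+\sigma_j\le2^{-j}a_j.$$
There are $2^{j-1}$ such steps. By induction on $n$, the coordinate stays at most $a_j/2$, the iterates stay in $V_j$, and $T$ agrees with $T_j$ at each of these steps. This proves the claim.

For $2^{j-1}<n\le2^j$, we conclude that $F(x_n)\ge2^{-j-2}a_j^2\ge1/(8nj^2)$. □

**Remark 2.** For $\kappa_n=(\log(n+1))^{-a}$ with $a\ge0$, case (i) occurs exactly when $a\le\frac12$. For $\frac12<a\le1$, the lengths have an infinite sum, yet case (ii) occurs. Taking $\kappa_n=\eta_n$ for any of the five sequences in [5, Table 3] also gives case (ii).

We record two consequences. By the *worst-case gap* of a method we mean the supremum of $\min_{n\le2N}F(x_n)$ over all composite problems and starting points with $\operatorname{dist}(x_0,\Theta)\le R$.

**Corollary 1.** *Consider the methods that generate extrapolated sequences with $\sum_{n<2N}\|w_n\|\le\ell R$. Algorithm 1 with (13) is one of them.*

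*(i) Suppose that $(1+\ell^2)^2e^{2\ell^2}\le N$, and put $U=R^2e^{-2\ell^2}/(N(1+\ell^2))$. Every such method has worst-case gap at least $U/120$, and that of Algorithm 1 is at most $150U$.*

*(ii) Suppose that $\ell=c\sqrt{\log N}$ with $c\in[0,1/\sqrt2]$ fixed. Then the optimal worst-case gap is $R^2N^{-1-2c^2+o(1)}$, and Algorithm 1 attains this exponent.*

*Proof.* Apply Theorem 1, and apply Theorem 2 with $2N$ in place of $N$. Under the hypothesis of (i), $\ell^2R^2/N^2\le U$. □

We now restore the viscosity term of (3), with the constant contraction $g\equiv x_0$.

**Corollary 2.** *Fix a composite problem, a point $x_0$, and $R>0$ with $\operatorname{dist}(x_0,\Theta)\le R$. For each $N$, choose $\eta=\eta(N)\in(0,1)$ so that $\eta\to0$ and $\eta N^2/\log N\to\infty$. Run Algorithm 1 with (13) and $\ell^2=\frac12\log N$, replacing Step 3 by*
$$x_{n+1}=\eta x_0+(1-\eta)Tt_n.$$
*Let $\hat x_N$ minimize, over $x_N,\dots,x_{2N}$, the function*
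$$\widetilde F(x)=(1-\eta)\phi\Big(\frac{x-\eta x_0}{1-\eta}\Big)+\frac{\eta}{2(1-\eta)}\|x-x_0\|^2+\psi(x),$$
*and put $\hat y_N=(\hat x_N-\eta x_0)/(1-\eta)$. Then $\hat y_N\to P_\Theta x_0$ strongly, and $F(\hat y_N)=O(\eta)$.*

*Proof.* Write $\widetilde F=\widetilde\phi+\psi$. For $y=(x-\eta x_0)/(1-\eta)$, we have $x+\partial\widetilde\phi(x)=y+\partial\phi(y)$. Hence $\operatorname{prox}_{\widetilde\phi}=\eta x_0+(1-\eta)\operatorname{prox}_\phi$. The iteration is therefore Algorithm 1 for the strongly convex composite problem $(\widetilde\phi,\psi)$.

Let $q=P_\Theta x_0$ and $R_0=\|x_0-q\|$. Moving the linear function $\langle\nabla\psi(q),\cdot\rangle$ from $\psi$ to $\phi$ leaves $T$ and $F$ unchanged and alters $\widetilde F$ by a constant. After also subtracting constants, we may assume that $\phi,\psi\ge0$ and $\phi(q)=\psi(q)=0$. Then $\psi(x)\le\frac12\|x-q\|^2$, so
$$\widetilde F(\eta x_0+(1-\eta)q)\le\tfrac12\eta R_0^2,\qquad\widetilde F(x)\ge\tfrac12\eta\|x-x_0\|^2.$$
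Thus the minimizer of $\widetilde F$ lies within $R_0\le R$ of $x_0$. Theorem 1 gives
$$\widetilde F(\hat x_N)\le\tfrac12\eta\big(R_0^2+o(1)\big).$$

It follows that $\limsup\|\hat x_N-x_0\|\le R_0$, and that $\phi(\hat y_N)$, $\psi(\hat x_N)$, and $\|\hat y_N-\hat x_N\|$ are all $O(\eta)$. Since $\psi$ is Lipschitz on bounded sets, $F(\hat y_N)=O(\eta)$. Every weak cluster point of $\{\hat y_N\}$ therefore lies in $\Theta$ and within $R_0$ of $x_0$, so it equals $q$. Together with $\limsup\|\hat y_N-x_0\|\le\|q-x_0\|$, this gives strong convergence. □

For instance, $\eta=\log^2N/N^2$ gives strong convergence together with the gap $O(\log^2N/N^2)$.

## 4. Numerical Illustration

The $L_2[0,1]$ example of [5] satisfies Assumption 1 with $f_i=\frac12\|\cdot\|^2$ on $C=Q$, $h=\frac12\operatorname{dist}^2(B\,\cdot,Q)$, and $\lambda+\delta\le1/9$. The two examples below can be analyzed by hand, and they mark the limits of Theorem 1.

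**Example 1** (the best iterate is needed). Let $H_1=\mathbb R$, $\phi(x)=|x|/(4N)$, $\psi=0$, and $x_0=R=1$, where $N\equiv1\pmod3$. Without inertia, $x_{2N}=\frac12$ and $F(x_{2N})=1/(8N)$.

Now use (13) with $\ell\ge2$. Then $x_N=\frac34$, and each later step moves to the left by at least $(\ell-\frac14)/N$. Hence $x_{2N}\le1-\ell$ and $F(x_{2N})\ge1/(4N)$. Taking $\ell^2=\frac12\log N$ with $N$ large shows that (14) fails for the last iterate.

For $\ell=2$, the numbers $4Nx_n$, $n\ge N$, are
$$3N,\ 3N-9,\ \dots,\ 3,\ -4,\ -11,\ \dots$$
So the best gap is $3/(16N^2)$ and the last gap is $(7N-1)/(24N^2)$. Table 1 lists these values.

**Table 1:** Gaps in Example 1 after $2N$ steps, with $\ell=2$.

| $N$ | No inertia | Algorithm 1, best iterate | Algorithm 1, last iterate |
|---|---|---|---|
| $10$ | $1.25\times10^{-2}$ | $1.875\times10^{-3}$ | $2.88\times10^{-2}$ |
| $100$ | $1.25\times10^{-3}$ | $1.875\times10^{-5}$ | $2.91\times10^{-3}$ |
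| $1000$ | $1.25\times10^{-4}$ | $1.875\times10^{-7}$ | $2.92\times10^{-4}$ |

**Example 2** (the potential structure is needed). For a composite problem, (6) gives $\frac12\|x-Tx\|^2\le F(x)$. So Theorem 1 yields an iterate with residual $\|x_n-Tx_n\|=O(R\sqrt{\log N}/N)$. We show that this fails for general monotone bifunctions.

Let $H_1=C=\mathbb C$, viewed as a real plane. Take $G_1(x,y)=\langle i\gamma x,y-x\rangle$ with $\gamma=N^{-1/2}$, $r=1$, $Q=H_2$, and $b_1,G_2,b_2,B,D$ all zero. Then $Tx=x/(1+i\gamma)$ and $\Theta=\{0\}$.

Let $x_0\ne0$, $x_1=Tx_0$, and $x_{n+1}=T(x_n+\theta_n(x_n-x_{n-1}))$, with arbitrary $\theta_n\ge0$. The numbers $z_n=1-x_{n-1}/x_n$ satisfy
$$z_1=-i\gamma,\qquad x_{n+1}=\frac{1+\theta_nz_n}{1+i\gamma}\,x_n,\qquad z_{n+1}=\frac{\theta_nz_n-i\gamma}{1+\theta_nz_n}.$$
If $\theta_nz_n=a-ib$ with $a,b\ge0$, then
$$|1+\theta_nz_n|^2z_{n+1}=a(1+a)+b(b+\gamma)-i(b+\gamma+a\gamma).$$
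By induction, $x_n\ne0$, $\operatorname{Re}z_n\ge0$, and $\operatorname{Im}z_n\le0$ for all $n\ge1$. Hence $|1+\theta_nz_n|\ge1$ and $|x_n|\ge(1+\gamma^2)^{-n/2}|x_0|$. Therefore
$$|x_n-Tx_n|\ge\gamma(1+\gamma^2)^{-N-1/2}|x_0|\ge\frac{|x_0|}{4\sqrt N}\qquad(n\le2N),$$
whatever lengths are prescribed.

## 5. Conclusion

For problems of potential type, the direction of the last step is enough to obtain Nesterov's rate, up to a logarithm, at the best iterate. In the range of Corollary 1(i), a total inertial length $\ell R$ improves the worst-case gap by a factor of exact order $(1+\ell^2)e^{2\ell^2}$, and inertial steps of constant length attain this factor. For lengths $\kappa_n/n$ with $\kappa_n$ nonincreasing, the exponent guaranteed along a subsequence jumps from one to two exactly when $\sum\kappa_n^2/n$ diverges. We have not decided whether another prescribed schedule removes the logarithm in Theorem 1. Our upper bounds also do not cover a nonzero $D$ applied as a separate projected step, as in (3).
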